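# A Short Proof of the Recovery Guarantee for the Simple Homotopy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the homotopy algorithm of Zhang, Yang, Jin and Zhou (2015), which estimates the $s$ largest elements of a vector by soft-thresholding at geometrically decreasing levels, and stops once an iterate has more than $2s$ nonzero entries. The original proof of its recovery guarantee treats large and small thresholds separately, and tracks the support of the iterates along with their error. We give a proof by one induction on the error alone. Its ingredients are a coordinatewise estimate for soft-thresholding that is valid at every threshold, and a single net argument that covers both the iterates and the tail of the target vector. The resulting bound is slightly stronger than the original one, and its failure probability does not grow with the number of iterations.

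## 1 Introduction

In Compressive Sensing (CS), a vector $\mathbf{x}_*\in\mathbb{R}^d$ is to be estimated from

$$\mathbf{y}=U^\top\mathbf{x}_*+\mathbf{e},$$

where $U\in\mathbb{R}^{d\times m}$ is known, the noise $\mathbf{e}\in\mathbb{R}^m$ is unknown, and $m$ is typically much smaller than $d$ (Candès and Tao, 2006; Donoho, 2006). Write $\mathbf{x}^s$ for the vector obtained from $\mathbf{x}$ by keeping $s$ entries of largest magnitude and setting the others to zero.

Homotopy methods approach this problem through $\ell_1$-regularized least squares with a decreasing regularization parameter. Zhang et al. (2015) showed that one proximal step per parameter is enough, and that the sparsity of the iterate can decide when to stop. For a sub-Gaussian $U$, their main theorem gives a bound on the distance to $\mathbf{x}_*^s$ that falls geometrically to

$$O\left(\sqrt{\frac{s\log d}{m}}\big(\|\mathbf{e}\|_2+\|\mathbf{x}_*-\mathbf{x}_*^s\|_2\big)+\|(\mathbf{x}_*-\mathbf{x}_*^s)^s\|_2\right).$$

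The difficulty is that the algorithm does not know the noise level, so its threshold may drop below that level before it stops. The original proof passes through five intermediate theorems and three lemmas. We simplify it in three ways.

(i) **One induction instead of two phases.** We bound the error of soft-thresholding coordinate by coordinate, in a way that holds both above and below the noise level. There is no transition time to locate and no subgradient calculation.

(ii) **No tracking of supports.** The stopping rule already makes every accepted iterate $2s$-sparse, so the induction only has to carry the error. We count spurious coordinates once, when the algorithm stops.

(iii) **One net argument instead of three.** The original proof discretizes once for the tail $\mathbf{x}_*-\mathbf{x}_*^s$ and twice, in a nested way, for the sparse part of the error. We adjoin $\mathbf{x}_*$ to each coordinate subspace and bound one quadratic form.

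The only results we quote are Bernstein's inequality for scalar variables and the volumetric bound for nets of a sphere.

## 2 Related Work

The algorithm descends from the proximal-gradient homotopy method of Xiao and Zhang (2012), which takes several steps per parameter. Jin et al. (2013) analyze a one-step version for sparse targets without noise. They use a counting argument to show that at most $s$ coordinates outside the true support survive thresholding. This support bound is carried along with the error by Zhang et al. (2015) and in the companion paper of Yang et al. (2019). These two papers are the closest to ours. From Zhang et al. (2015) we retain the view of a gradient step as a perturbation of $\mathbf{x}_*^s$, the control of the noise through $\|U\mathbf{e}\|_\infty$, and the counting argument, which becomes part (b) of our Theorem 2.

Short analyses are known for related algorithms. Under mutual coherence, Maleki (2009) and Jiao et al. (2017) argue coordinatewise, using the fact that soft-thresholding at level $\lambda$ moves a number by at most $\lambda$. We use the same fact. For hard thresholding, Ndaoud (2020) works on a single random event and bounds the error by the maximum of a geometric sequence and a noise floor. Our sequence $R_t$ below has the same form. In Jiao et al. (2017) and Ndaoud (2020), the final threshold is selected using a known or estimated noise level. Here the floor exists only in the analysis, and the threshold may pass below it.

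Bounding $I-UU^\top$ on a union of supports is standard for iterative hard thresholding (Blumensath and Davies, 2009; Foucart, 2011). Our inequality (4) is an instance of the restricted approximate invertibility condition, which Chen and Maleki (2026) use to analyze hard thresholding for non-sparse targets. We prove it by the usual net argument for the restricted isometry property (Baraniuk et al., 2008; Mendelson et al., 2008; Vershynin, 2012). Enlarging a subspace by one fixed vector is a familiar device in sketched least squares (Woodruff, 2014).

These tools are therefore not new. Our contribution is to put the thresholding estimate in a form that needs no lower bound on the threshold, which lets them combine into a single induction.

## 3 The Homotopy Algorithm and Its Guarantee

We recall the algorithm, state the theorem, and comment on its assumptions.

### 3.1 The Algorithm

Let $P_\lambda(\alpha)=\operatorname{sign}(\alpha)\max(|\alpha|-\lambda,0)$, applied to vectors entrywise.

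**Algorithm 1** (Zhang et al., 2015). The inputs are $U$, $\mathbf{y}$, the sparsity $s$, a factor $\gamma\in(0,1)$ and an iteration limit $T\ge1$.

1. Set $\mathbf{x}_1=0$ and $\lambda_1=\|U\mathbf{y}\|_\infty$.
2. For $t=1,\dots,T$, compute
$$\mathbf{x}_{t+1}=P_{\lambda_t}\big(\mathbf{x}_t-U(U^\top\mathbf{x}_t-\mathbf{y})\big).$$
If $\|\mathbf{x}_{t+1}\|_0>2s$, stop and output $\hat{\mathbf{x}}=\mathbf{x}_t$. Otherwise *accept* $\mathbf{x}_{t+1}$ and set $\lambda_{t+1}=\gamma\lambda_t$.
3. If all $T$ updates are accepted, output $\hat{\mathbf{x}}=\mathbf{x}_{T+1}$.

### 3.2 Main Results

Let $d\ge2$ and $1\le s\le d$, and fix $\mathbf{x}_*$ and $\mathbf{e}$. Write

$$U=\frac1{\sqrt m}[\mathbf{u}_1,\dots,\mathbf{u}_m]=\frac1{\sqrt m}[\mathbf{v}_1,\dots,\mathbf{v}_d]^\top,$$

and let $\|X\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}(\mathrm{E}|X|^p)^{1/p}$ be the sub-Gaussian norm of Vershynin (2012). The assumptions on $U$ are those of Zhang et al. (2015):

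- For all unit vectors $\mathbf{x}\in\mathbb{R}^d$ and $\mathbf{z}\in\mathbb{R}^m$ and all $i,j$, we have $\|\mathbf{x}^\top\mathbf{u}_i\|_{\psi_2}\le1$ and $\|\mathbf{z}^\top\mathbf{v}_j\|_{\psi_2}\le1$.
- The vectors $\mathbf{u}_i$ are independent, with $\mathrm{E}[\mathbf{u}_i\mathbf{u}_i^\top]=I$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\tau>0$, $\kappa=\max(d/s,2)$ and*

$$\Lambda=\sqrt{\frac{s(\tau+\log d)}{m}}\|\mathbf{e}\|_2+C\left(\|(\mathbf{x}_*-\mathbf{x}_*^s)^s\|_2+\sqrt{\frac{\tau+s\log\kappa}{m}}\|\mathbf{x}_*-\mathbf{x}_*^s\|_2\right),\tag{1}$$

*and suppose that*

$$C\sqrt{\frac{\tau+s\log\kappa}{m}}\le\frac16.\tag{2}$$

*Then, with probability at least $1-3e^{-\tau}$, the output of Algorithm 1 satisfies*

$$\|\hat{\mathbf{x}}-\mathbf{x}_*^s\|_2\le\max\left(6\Lambda,\ \tfrac52\lambda_1\sqrt s\,\gamma^T\right)$$

*simultaneously for all $T\ge1$ and all $\gamma\in[\frac{1+\sqrt2}{3},1)$.*

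**Remark.** For $s\le d/2$ we have $\kappa=d/s$, so (1) and (2) are exactly as in Theorem 1 of Zhang et al. (2015). That theorem takes $\gamma=(1+\sqrt2)/3$, has $3$ in place of $5/2$, and has failure probability $6Te^{-\tau}$. It therefore follows from the statement above. Both statements leave $C$ unspecified, and we choose it generously to keep the arithmetic short.

### 3.3 Notes on the Assumptions

We have made three points explicit that are implicit in the original paper. The proof does not depend on this discussion.

**The range of $s$.** The original proof uses a covering bound at sparsity $3s$, which presupposes $3s\le d$. For $s$ close to $d$, some replacement for $\log(d/s)$ is necessary. To see this, take a Rademacher matrix, $s=d=4^m$, $\mathbf{e}=0$, $\mathbf{x}_*=(1,0,\dots,0)^\top$, $\tau=m/(36C^2)$ and $T=m^2$. Then $\Lambda=0$ and $\lambda_1=1$, so the statement with $\log(d/s)$ would make the error tend to zero in probability as $m\to\infty$. But with probability tending to one, another row of $U$ equals the first. The two corresponding coordinates then agree in every iterate, and the error is at least $1/\sqrt2$.

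**The noise.** The vector $\mathbf{e}$ is arbitrary but does not depend on $U$, as the original bound on $\|U\mathbf{e}\|_\infty$ also requires. Otherwise $\mathbf{e}=-U^\top\mathbf{x}_*$ could erase the measurements. Random noise independent of $U$ is covered by conditioning.

**The sub-Gaussian norm.** We use the definition cited in the original assumptions, under which Gaussian and Rademacher matrices qualify. The original noise estimate uses the tail bound for the Orlicz norm, which is normalized differently. This accounts for the factor $7/3$ in (3) below. Our proof absorbs that factor without changing $6\Lambda$.

## 4 Analysis

For $k\ge d$ we set $\mathbf{w}^k=\mathbf{w}$. The quantity $\|\mathbf{w}^k\|_2$ is the maximum of $\mathbf{a}^\top\mathbf{w}$ over $k$-sparse unit vectors $\mathbf{a}$, so it obeys the triangle inequality in $\mathbf{w}$. Also, $\|\mathbf{w}^{3s}\|_2\le\sqrt3\|\mathbf{w}^s\|_2$.

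We take $C=1000/\sqrt c$, where $c\in(0,1]$ is the constant in Bernstein's inequality (Lemma 2 below), and put

$$\delta=\frac{C}{100}\sqrt{\frac{\tau+s\log\kappa}{m}}\overset{(2)}{\le}\frac1{600}.$$

### 4.1 Proof of Theorem 1

The proof rests on two statements, proved in the next two subsections. The first is deterministic and describes the two possible outcomes of an iteration.

**Theorem 2.** *Let $\mathbf{x}=P_\lambda(\mathbf{x}_*^s+\mathbf{w}+\boldsymbol{\xi})$, where $\lambda\ge0$ and $\mathbf{w},\boldsymbol{\xi}\in\mathbb{R}^d$.*

*(a) If $\|\mathbf{x}\|_0\le2s$, then $\|\mathbf{x}-\mathbf{x}_*^s\|_2\le2\sqrt s\max(\lambda,\|\boldsymbol{\xi}\|_\infty)+\|\mathbf{w}^{3s}\|_2$.*

*(b) If $\|\mathbf{x}\|_0>2s$, then $\sqrt s\,\lambda<\sqrt s\,\|\boldsymbol{\xi}\|_\infty+\|\mathbf{w}^{3s}\|_2$.*

The second contains all that we need about $U$.

**Theorem 3.** *Under (2), with probability at least $1-3e^{-\tau}$,*

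$$\sqrt s\,\|U\mathbf{e}\|_\infty\le\tfrac73\Lambda,\tag{3}$$

*and every $2s$-sparse $\mathbf{x}\in\mathbb{R}^d$ satisfies*

$$\big\|[(I-UU^\top)(\mathbf{x}-\mathbf{x}_*)]^{3s}\big\|_2\le\delta\|\mathbf{x}-\mathbf{x}_*\|_2.\tag{4}$$

Assume that (3) and (4) hold, and define

$$\Delta_t=\|\mathbf{x}_t-\mathbf{x}_*^s\|_2,\qquad R_t=\max\left(6\Lambda,\ \tfrac52\sqrt s\,\lambda_t\right).$$

We show that $\Delta_t\le R_t$ for $\mathbf{x}_1$ and for every accepted iterate.

With $\mathbf{r}=\mathbf{x}_*-\mathbf{x}_*^s$, the update reads

$$\mathbf{x}_{t+1}=P_{\lambda_t}(\mathbf{x}_*^s+\mathbf{w}_t+U\mathbf{e}),\qquad\mathbf{w}_t=\mathbf{r}+(I-UU^\top)(\mathbf{x}_t-\mathbf{x}_*).$$

Whenever iteration $t$ is executed, $\mathbf{x}_t$ is $2s$-sparse. Hence (4) and (1) give

$$\|\mathbf{w}_t^{3s}\|_2\le\sqrt3\|\mathbf{r}^s\|_2+\delta\|\mathbf{r}\|_2+\delta\Delta_t\le\frac{\Lambda}{100}+\frac{\Delta_t}{600}\le\frac{R_t+\Delta_t}{600}.\tag{5}$$

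We also have $\sqrt s\,\lambda_t\le\frac25R_t$ and, by (3), $\sqrt s\,\|U\mathbf{e}\|_\infty\le\frac7{18}R_t\le\frac25R_t$. So if $\mathbf{x}_{t+1}$ is accepted, Theorem 2(a) yields

$$\Delta_{t+1}\le\frac45R_t+\frac{R_t+\Delta_t}{600}.\tag{6}$$

This inequality supplies both the start and the step of the induction. The choice of $\lambda_1$ makes $\mathbf{x}_2=P_{\lambda_1}(U\mathbf{y})=0=\mathbf{x}_1$. Thus (6) holds for $t=1$ with $\Delta_2=\Delta_1$, and rearranging gives $\Delta_1\le R_1$. Next, if $\Delta_t\le R_t$ and $\mathbf{x}_{t+1}$ is accepted, then

$$\Delta_{t+1}\le\frac{2.41}{3}R_t\le\gamma R_t\le R_{t+1}.$$

If the algorithm outputs $\mathbf{x}_{T+1}$, the inequality $\Delta_{T+1}\le R_{T+1}$ is the claimed bound. If it stops in iteration $t$ and outputs $\mathbf{x}_t$, then Theorem 2(b) and (5) give

$$\sqrt s\,\lambda_t<\left(\frac7{18}+\frac1{300}\right)R_t\le\frac25R_t.$$

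The maximum defining $R_t$ must then equal $6\Lambda$, and so $\Delta_t\le6\Lambda$. ∎

### 4.2 Proof of Theorem 2

Let $\mathcal{S}$ be the support of $\mathbf{x}_*^s$, and let $\mathcal{S}'$ be the part of the support of $\mathbf{x}$ outside $\mathcal{S}$. The error $\mathbf{h}=\mathbf{x}-\mathbf{x}_*^s$ vanishes off $\mathcal{S}\cup\mathcal{S}'$. Soft-thresholding moves each entry by at most $\lambda$, and it lowers the magnitude of each surviving entry by exactly $\lambda$. Therefore

$$\begin{aligned}|h_i|&\le|w_i|+\|\boldsymbol{\xi}\|_\infty+\lambda,&&i\in\mathcal{S},\\ 0<|h_i|&\le|w_i|+\|\boldsymbol{\xi}\|_\infty-\lambda,&&i\in\mathcal{S}'.\end{aligned}\tag{7}$$

(a) Here $|\mathcal{S}|\le s$ and $|\mathcal{S}'|\le2s$. Replace $\|\boldsymbol{\xi}\|_\infty$ in (7) by $\mu=\max(\lambda,\|\boldsymbol{\xi}\|_\infty)$. The triangle inequality gives

$$\|\mathbf{h}\|_2\le\|\mathbf{w}^{3s}\|_2+\sqrt{s(\mu+\lambda)^2+2s(\mu-\lambda)^2}\le\|\mathbf{w}^{3s}\|_2+2\sqrt s\,\mu,$$

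because $(\mu+\lambda)^2+2(\mu-\lambda)^2=4\mu^2-(\mu-\lambda)(\mu+3\lambda)\le4\mu^2$.

(b) Here $|\mathcal{S}'|>s$, and (7) shows that $\lambda<\|\boldsymbol{\xi}\|_\infty+|w_i|$ for each $i\in\mathcal{S}'$. Take the $\ell_2$-norm over any $s$ of these indices. ∎

### 4.3 Proof of Theorem 3

We use two textbook facts.

**Lemma 1** (Vershynin, 2012, Lemma 5.2). *The unit sphere of an $n$-dimensional Euclidean space has a $1/4$-net of size at most $9^n$, that is, a subset that comes within distance $1/4$ of every point of the sphere.*

**Lemma 2** (Bernstein's inequality; Vershynin, 2012, Corollary 5.17 with Lemma 5.14 and Remark 5.18). *There is a universal $c\in(0,1]$ such that, for independent real random variables $X_1,\dots,X_m$ with $\mathrm{E}X_i^2=1$ and $\|X_i\|_{\psi_2}\le1$,*

$$\Pr\left(\Big|1-\frac1m\sum_{i=1}^mX_i^2\Big|>\epsilon\right)\le2e^{-cm\epsilon^2},\qquad0<\epsilon\le1.$$

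**Bounding $\|U\mathbf{e}\|_\infty$.** Let $p=2(\tau+\log d)\ge1$. Since $\mathrm{E}|\mathbf{v}_j^\top\mathbf{e}|^p\le(\sqrt p\,\|\mathbf{e}\|_2)^p$, Markov's inequality gives

$$\Pr\left(|\mathbf{v}_j^\top\mathbf{e}|>\sqrt{ep}\,\|\mathbf{e}\|_2\right)\le e^{-p/2}=e^{-\tau}/d.$$

By a union bound over $j$, with probability at least $1-e^{-\tau}$,

$$\sqrt s\,\|U\mathbf{e}\|_\infty\le\sqrt{2e}\sqrt{\frac{s(\tau+\log d)}{m}}\|\mathbf{e}\|_2\le\frac73\Lambda.$$

**Bounding $A=I-UU^\top$.** For each set $K$ of $\min(5s,d)$ coordinates, let $E_K$ be the subspace spanned by $\mathbf{x}_*$ and the vectors supported on $K$. The estimate $\binom dk\le(ed/k)^k$ shows that there are at most $\kappa^{5s}$ such sets. By Lemma 1, the unit sphere of each $E_K$ has a $1/4$-net of size at most $9^{5s+1}\le2^{20s}\le\kappa^{20s}$. These nets do not depend on $U$, and together they have at most $\kappa^{25s}$ points.

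Apply Lemma 2 to each net point $\mathbf{z}$, with $X_i=\mathbf{z}^\top\mathbf{u}_i$ and $\epsilon=\delta/2$. Our choice of $C$ gives $cm\epsilon^2=25(\tau+s\log\kappa)$. Hence, except with probability at most $2e^{-25\tau}\le2e^{-\tau}$, all net points satisfy $|\mathbf{z}^\top A\mathbf{z}|\le\delta/2$.

On this event, fix $K$ and let $M$ be the maximum of $|\mathbf{a}^\top A\mathbf{b}|$ over unit vectors $\mathbf{a},\mathbf{b}\in E_K$. Since $A$ is symmetric, the maximum is attained at a pair with $\mathbf{a}=\mathbf{b}$. For a net point $\mathbf{z}\in E_K$ within $1/4$ of this $\mathbf{a}$,

$$M=\left|\mathbf{z}^\top A\mathbf{z}+(\mathbf{a}-\mathbf{z})^\top A(\mathbf{a}+\mathbf{z})\right|\le\frac\delta2+\frac M2,$$

so $M\le\delta$.

Finally, let $\mathbf{x}$ be $2s$-sparse and let $\mathbf{a}$ be any $3s$-sparse unit vector. Then $\mathbf{a}$ and $\mathbf{x}-\mathbf{x}_*$ lie in a common $E_K$, so $\mathbf{a}^\top A(\mathbf{x}-\mathbf{x}_*)\le\delta\|\mathbf{x}-\mathbf{x}_*\|_2$. Maximizing over $\mathbf{a}$ gives (4). The two failure probabilities add up to at most $3e^{-\tau}$. ∎

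## 5 Conclusion and Future Work

The recovery guarantee of Zhang et al. (2015) follows from the single recursion (6), together with the observation that the algorithm can stop early only after the bound $R_t$ has reached its floor $6\Lambda$.

The matrix enters only through (3) and (4), so the argument applies to any ensemble for which these can be verified. Structured random matrices are a natural case to examine. It would also be useful to know how large $\delta$ can be before the guarantee fails, since the value $1/600$ was chosen for convenience.
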